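# A Short Proof of the Absence of Traps for Least Squares on the Symplectic Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frobenius distance to a target symplectic matrix is a standard measure of error in the control of linear optical and mechanical systems. Wu, Chakrabarti and Rabitz showed that the target is the only local minimum of the squared distance on $\mathrm{Sp}(2N,\mathbb R)$ and that all other critical points are saddles. Their proof classifies the critical points and examines the Hessian class by class. This paper proves the same theorem, for every $N$ and every symplectic target, with no classification. At a critical point $S$ different from the target $W$, a one-line identity shows that $S^TW$ has a negative eigenvalue. The eigenvector selects a plane in phase space. Rotating this plane lowers the cost and shearing it raises the cost, both by exact formulas. These formulas also give sharp bounds, independent of $N$ and $W$, on the height and the negative curvature of every saddle.

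## I. Introduction

The success of a local search over a matrix group depends on whether the cost function has traps, that is, local minima which are not global [1]. On the compact classical groups the least squares cost reduces to a trace function, whose critical points were determined by Frankel [2]. For the unitary group, this analysis accounts for the absence of traps in the kinematic problem of quantum gate synthesis [3].

Gates acting on continuous variables lead to a noncompact version of the problem [4]. Given a target $W\in\mathrm{Sp}(2N,\mathbb R)$, one minimizes

$$
\mathcal J(S)=\|S-W\|^2=\operatorname{Tr}\,(S-W)^T(S-W),\qquad S\in \mathrm{Sp}(2N,\mathbb R). \tag{1}
$$

Since $\|S\|$ varies over the group, the cost is no longer a trace function. Nevertheless, Wu, Chakrabarti and Rabitz [5, Theorem 1] showed that $W$ is its only local minimum and that the Hessian is indefinite on every other critical submanifold.

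Their proof begins by solving the critical point equation. Symplectic singular value decompositions of $S$ and $W$, together with the associated stabilizer groups, reduce each solution to a canonical form with three types of blocks. When only the first two types occur, the Hessian is diagonalized and the signs of two families of discriminants are determined in four cases. (The arXiv version carries this out for widely spaced singular values different from 1, and states that the other spectra can also be handled.) Blocks of the third type are treated separately with test directions.

We know of no other proof for general $N$. Birtea, Caşu and Comănescu [6] rederived the critical point equation, but quote [5] for the nature of its solutions. Gao, Son and Stykel [7] use (1) as a test problem, and invoke [5] to identify as a saddle a point to which their algorithms converge. Recently, Xie, Zhu and Tang [8] studied $2n\times 2k$ symplectic matrices with arbitrary targets. Using descent directions of complex rank one, they proved that all second-order stationary points are global minima when $n\ge 2k-1$. This range contains the group case $n=k=N$ only for $N=1$.

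Here we show that the critical point equation does not need to be solved. It suffices to extract from it a single eigenvector of $S^TW$, which supplies both a descending and an ascending direction. The argument has no case distinctions, and the only decomposition it uses is the spectral theorem for one symmetric matrix.

The individual ingredients have precedents. The critical point equation comes from [5] and is rederived below. The eigenvector is obtained by the classical argument for a homogeneous Sylvester equation (see [9]). Rotating the phase of an eigenvector with eigenvalue $-1$ is the familiar way to leave a critical point of the trace function on the unitary group [2, 3]. Our contribution is to recognize the critical point equation as a Sylvester equation, and to show that the rotation still works on the noncompact group, where $S^TW$ need be neither orthogonal nor symmetric.

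Section II collects two elementary properties of symplectic matrices. Section III finds the negative eigenvalue, and Section IV proves the theorem. The remaining sections are not needed for the proof: Section V gives quantitative consequences, Section VI gives examples, and Section VII concludes.

## II. Preliminaries on the symplectic group

Let

$$
J=\begin{pmatrix}0&I_N\\-I_N&0\end{pmatrix},\qquad J^T=J^{-1}=-J .
$$

The group $\mathrm{Sp}(2N,\mathbb R)$ consists of the real $2N\times2N$ matrices $S$ with $S^TJS=J$. Its Lie algebra is $\{JY: Y^T=Y\}$. Thus the curves $Se^{tJY}$ with $Y$ symmetric lie in the group, and their velocities $SJY$ fill the tangent space at $S$. We write $|\cdot|$ for the Euclidean norm of a vector.

**Property 1.** *If $M$ is symplectic, then $J^TM^TJ=M^{-1}$, and $M^T$ is symplectic.*

The identity follows on multiplying $M^TJM=J$ on the left by $J^T$. It shows that $M^T=JM^{-1}J^{-1}$ is a product of symplectic matrices.

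Now let $u\in\mathbb R^{2N}$ be a unit vector. Since $u^TJu=0$, the vectors $u$ and $Ju$ are orthonormal. The orthogonal projector onto the plane they span is

$$
\Pi=uu^T+Juu^TJ^T. \tag{2}
$$

**Property 2.** *The rotation*

$$
e^{tJ\Pi}=I-(1-\cos t)\,\Pi+\sin t\;J\Pi \tag{3}
$$

*is symplectic and orthogonal, and the shear*

$$
e^{tJuu^T}=I+t\,Juu^T \tag{4}
$$

*is symplectic.*

Both matrices are symplectic because $\Pi$ and $uu^T$ are symmetric. By (2) we have $J\Pi J^T=\Pi$, so $J$ commutes with $\Pi$. Hence $J\Pi$ is skew-symmetric and $(J\Pi)^2=-\Pi$, which gives orthogonality and (3). Formula (4) holds because $(Juu^T)^2=0$.

## III. A negative eigenvalue at the critical points

Let $S$ be a critical point of (1), and put

$$
A=S^TS,\qquad B=S^TW,\qquad D=A-B=S^T(S-W).
$$

The matrices $A$ and $B$ are symplectic by Property 1. For every symmetric $Y$,

$$
0=\frac{d}{dt}\mathcal J(Se^{tJY})\Big|_{t=0}=2\operatorname{Tr}(D^TJY).
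$$

This says that $D^TJ$ is skew-symmetric, or equivalently that $D=J^TD^TJ$. Applying Property 1 to $A$ and $B$, we obtain the critical point equation of [5] in the form

$$
D=A^{-1}-B^{-1}. \tag{5}
$$

Multiplication by $B$ on the left and by $A$ on the right turns the right side into $B-A$. Therefore

$$
BDA=-D. \tag{6}
$$

**Lemma 1.** *If $S\ne W$ is a critical point, there are a unit vector $u\in\mathbb R^{2N}$ and a number $a>0$ such that $Bu=-a^{-1}u$.*

**Proof.** Since $S$ is invertible and $S\neq W$, we have $D\ne0$. The matrix $A$ is symmetric and positive definite, so its eigenvectors span $\mathbb R^{2N}$, and $D$ cannot annihilate them all. Choose $x$ with $Ax=ax$, $a>0$ and $Dx\neq0$. Applying (6) to $x$ gives $aB(Dx)=-Dx$. Take $u=Dx/|Dx|$. ∎

## IV. Topology analysis of the critical points

The Hessian quadratic form $\mathcal H$ at a critical point $S$ is defined on symmetric matrices $Y$ by

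$$
\mathcal J(Se^{tJY})=\mathcal J(S)+t^2\,\mathcal H(Y)+O(t^3).
$$

As in [5], the point $S$ is a *saddle* if $\mathcal H$ takes both a strictly positive and a strictly negative value. A critical submanifold is a saddle if all its points are.

**Theorem 1** (Wu, Chakrabarti and Rabitz). *Let $N\geq1$ and $W\in\mathrm{Sp}(2N,\mathbb R)$. The only local minimum of (1) is $S=W$, where the Hessian is positive definite. Every other critical point, and hence every other critical submanifold, is a saddle.*

**Proof.** The point $W$ is the global minimum, and there $\mathcal H(Y)=\|WJY\|^2>0$ for $Y\ne0$. Every local minimum is critical, so it remains to show that a critical point $S\neq W$ is a saddle. Take $u$ and $a$ from Lemma 1, and define $\Pi$ by (2).

*The rotation lowers the cost.* By Property 1,

$$
\operatorname{Tr}(B^T\Pi)=u^TB^Tu+u^TJ^TB^TJu=u^TBu+u^TB^{-1}u=-(a^{-1}+a).
$$

For an orthogonal matrix $R$ we have $\|SR\|=\|S\|$, so $\|SR-W\|^2-\|S-W\|^2=2\operatorname{Tr}B^T(I-R)$. Substituting (3) gives

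$$
\mathcal J(Se^{tJ\Pi})-\mathcal J(S)=2(1-\cos t)\operatorname{Tr}(B^T\Pi)-2\sin t\,\operatorname{Tr}(B^TJ\Pi).
$$

The coefficient of $\sin t$ is the derivative at $t=0$, which vanishes because $S$ is critical. Hence

$$
\mathcal J(Se^{tJ\Pi})=\mathcal J(S)-2(a+a^{-1})(1-\cos t), \tag{7}
$$

and $\mathcal H(\Pi)=-(a+a^{-1})<0$.

*The shear raises the cost.* By (4), the cost along the shear is $\|S-W+tSJuu^T\|^2$. The term linear in $t$ again vanishes because $S$ is critical. Hence

$$
\mathcal J(Se^{tJuu^T})=\mathcal J(S)+t^2\,|SJu|^2, \tag{8}
$$

and $\mathcal H(uu^T)=|SJu|^2>0$. ∎

## V. Height and curvature of the saddles

Formula (7) holds for all $t$. The cost therefore decreases monotonically on $0\le t\le\pi$, up to the half-turn $e^{\pi J\Pi}=I-2\Pi$. This yields bounds that depend on neither the dimension nor the target.

**Corollary 1.** *Let $S\neq W$ be a critical point, and let $\Pi$ be as in the proof of Theorem 1. Then*

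$$
\mathcal J\big(S(I-2\Pi)\big)\le \mathcal J(S)-8,
\qquad
\min_{Y=Y^T\ne0}\frac{\mathcal H(Y)}{\|SJY\|^2}\le-1 .
$$

*In particular, $W$ is the only critical point with $\mathcal J<8$. For every $N$, the constants $8$ and $-1$ are the best that hold for all targets.*

**Proof.** At $t=\pi$, formula (7) gives a decrease of $4(a+a^{-1})\ge8$. Since $\mathcal J\geq0$, it follows that $\mathcal J(S)\geq 8$.

For the second inequality, write (5) as $A-A^{-1}=B-B^{-1}$ and apply it to $u$. This gives $(A-A^{-1})u=(a-a^{-1})u$, that is,

$$
(A+a^{-1}I)(A-aI)u=0.
$$

The first factor is positive definite, so $Au=au$. By Property 1,

$$
\|SJ\Pi\|^2=|Su|^2+|SJu|^2=u^TAu+u^TA^{-1}u=a+a^{-1}=-\mathcal H(\Pi).
$$

For sharpness, take $W=I$ and $S=I-2\Pi$, with $\Pi$ any projector of the form (2). Then $A=I$ and $B=B^{-1}=S$, so (5) holds and $S$ is critical, with $\mathcal J(S)=8$. Put $X=JY$. Expanding the exponential and using the Cauchy–Schwarz inequality gives

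$$
\mathcal H(Y)=\|X\|^2+2\operatorname{Tr}(\Pi X^2)\ge-\|X\|^2=-\|SJY\|^2 .
$$

Thus both bounds are attained. ∎

## VI. Examples

The following two saddles belong to different classes in [5], where they require different arguments.

First let $N=1$, and let the target be the squeezing gate $W=\operatorname{diag}(\omega,\omega^{-1})$ with $\omega>1$. The matrix $S=-\operatorname{diag}(\omega^{-1/3},\omega^{1/3})$ satisfies $B=-A^{-1}$, so (5) holds. This is a critical point of type II in [5]. We may take $u=(0,1)^T$ and $a=\omega^{2/3}$. Then $\Pi=I$, and the half-turn carries $S$ to $-S$, lowering the cost by $4(\omega^{2/3}+\omega^{-2/3})$.

Next take the SUM gate and the critical point of type III listed in [5]:

$$
W=\begin{pmatrix}1&0&0&0\\1&1&0&0\\0&0&1&-1\\0&0&0&1\end{pmatrix},
\qquad S=\operatorname{diag}(1,-1,1,-1).
$$

Here $A=I$ and $B^2=I$, so (5) holds. The second coordinate vector $e_2$ satisfies $De_2=2e_2$. Lemma 1 thus gives $u=e_2$ and $a=1$, and $\Pi=\operatorname{diag}(0,1,0,1)$. Formulas (7) and (8) become

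$$
\mathcal J(Se^{tJ\Pi})=6+4\cos t,\qquad \mathcal J(Se^{tJuu^T})=10+t^2 ,
$$

as direct substitution in (1) confirms. The half-turn takes this saddle, of cost $10$, to the identity matrix, of cost $2$. By Corollary 1, this is below the level of every saddle.

## VII. Conclusion

The absence of traps in (1) follows from two uses of the fact that $B=S^TW$ is symplectic. The first turns the critical point equation into $BDA=-D$, which forces a negative eigenvalue of $B$ unless $S=W$. The second shows that $B$ has negative trace on the plane spanned by the eigenvector $u$ and by $Ju$, so that rotating this plane lowers the cost.

The enumeration of the critical submanifolds and the counts of Hessian eigenvalues in [5] are separate results, which we have neither used nor reproved. To leave a saddle, an algorithm needs only one eigenvector and one phase rotation, and that step lowers the cost by at least $8$.
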